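# Large Deviations and Expected Risk of Under-Regularized Spectral Algorithms in Large Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** For inner-product kernels on the sphere and $n\asymp d^\gamma$ observations, all regularization parameters $\lambda\le 1/n$ are known to give the same order of risk on a typical design. We determine how often this description fails, and by how much. The smallest eigenvalue of the kernel matrix falls below $\delta^2$ with probability $\delta^{(1+o(1))d}$. For $\gamma\ge1$, the variance of kernel interpolation exceeds $z$ times its typical order with probability $(nz)^{-(1/2+o(1))d}$, uniformly over $z\ge d^{\varepsilon}$. A positive $\lambda$ leaves this power law unchanged up to $z\approx 1/(n^2\lambda)$ and cuts it off there. Thus $n^{-2}$ is a second critical scale of regularization, which the typical risk does not detect. We also solve the case $\gamma<1$, where the critical scale is different. Finally, we show that the learning curve of kernel ridge regression holds in expectation, including at interpolation. In the range of prediction persistence, kernel interpolation therefore attains the minimax rate for expected risk.

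## 1 Introduction

In nonparametric regression, one observes $n$ independent pairs with $y_i=f_\star(x_i)+\epsilon_i$ and judges an estimator by its excess risk $\|\hat f-f_\star\|_{L^2}^2$. Spectral algorithms, such as kernel ridge regression (KRR) and kernel gradient flow, depend on a regularization parameter $\lambda$. At $\lambda=0$ they all become kernel interpolation. In fixed dimension, a well-chosen $\lambda$ gives minimax rates (Caponnetto and De Vito, 2007), whereas interpolation can be inconsistent (Rakhlin and Zhai, 2019).

Large dimensions are more forgiving. For $n\asymp d^\gamma$ points on the sphere, Lu, Lin, Xia and Huang (2026) computed the order of the risk at every scale $\lambda\asymp d^{-u}$. Their learning curve is flat on the whole interpolation regime $u\ge\gamma$. When the smoothness $s$ is at most an explicit threshold $\Gamma(\gamma)$, the curve stays at the minimax rate from optimal tuning to interpolation. They call this *prediction persistence*.

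These statements hold in probability over the design. The minimax benchmark, however, is an expected risk, and their Remark 4.4 notes that uniform integrability is not proved. The distinction matters near interpolation. If two design points lie at distance $\delta$, the interpolant must fit two independent noise values across that distance, and its risk grows like $\delta^{-2}$. This suggests the following question:

> *How often does the learning curve fail near interpolation, by how much, and does regularization far below $1/n$ make any difference?*

We answer it with three results.

- Theorem 3.1 gives the upper tail of the variance throughout the interpolation regime, with a sharp exponent, for every $\gamma>0$ and every spectral filter. For $s\ge1$ it also gives the tail of the total risk. The flat part of the learning curve splits into two regimes, which meet at $\lambda\asymp n^{-2}$ when $\gamma\ge1$.
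- Theorem 3.3 proves the KRR learning curve in expectation, with an upper bound that is uniform over the source ball. Prediction persistence then holds in the same sense as the minimax benchmark.
- Theorem 3.5 determines the lower tail of the smallest eigenvalue of the kernel matrix at all small scales. To leading order, no configuration of the $n$ points produces a small eigenvalue more cheaply than one close pair.

Section 2 describes the setting, Section 3 states and interprets the results, and the appendices contain the proofs.

### 1.1 Literature review

Kernel regression with $n\asymp d^\gamma$ has been analyzed by Liang, Rakhlin and Zhai (2020), Ghorbani et al. (2021), Mei, Misiakiewicz and Montanari (2022), Barzilai and Shamir (2024), and Misiakiewicz and Saeed (2024). Zhang, Lu and Lin (2025) found the phase diagram of interpolation. Lu et al. (2026) obtained the whole regularization path, and Zhou et al. (2026) studied product kernels. To our knowledge, the existing upper bounds for interpolation all exclude an exceptional set of designs, and so do not bound the expected risk.

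The closest work on tails is Zhu and Lu (2026). They show that ridgeless *linear* regression has heavy-tailed risk, and that in the proportional regime a single small eigenvalue produces upward deviations at speed $n\log n$. For kernels we find the speed $d\log d$, which agrees with theirs only at $\gamma=1$, and we identify the rate function. The use of negative moments of the smallest eigenvalue to bound expected risk is developed for least squares by Mourtada (2022).

In fixed dimension, the smallest eigenvalue of a kernel matrix is classically bounded through the separation of the points (Schaback, 1995). In high dimension, Anari et al. (2018), Bhaskara et al. (2019) and Vershynin (2020) show that random tensor products are robustly linearly independent outside events of exponentially small probability. Our problem needs the exact leading exponent, with no polynomial loss in the scale. We use the reduction to the distance from a random span due to Rudelson and Vershynin (2008). The sharp exponent then comes from a transversality argument.

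### 1.2 Notations

Throughout, $d$ is sufficiently large. The positive constants $c,C$ may change from line to line and depend only on the fixed parameters of the problem. We write $|\cdot|$ for the Euclidean norm, $|\cdot|_p$ for the $\ell^p$ norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The orthogonal projection onto a subspace $W$ is $\Pi_W$, and $e_i$ is the $i$-th coordinate vector.

## 2 Problem setting on the sphere

We use the setting of Lu et al. (2026). The rows $x_1,\dots,x_n$ of the design $X$ are independent and uniform on $\mathbb S^{d-1}$. Given $X$, the errors are independent with mean zero and fixed variance $\sigma^2>0$.

**Assumption 1.** $n\asymp d^\gamma$ for a fixed $\gamma>0$. We write $\ell_\gamma=\lfloor\gamma\rfloor$.

### 2.1 Inner product kernels

**Assumption 2.** $\mathscr K(x,x')=\Phi(\langle x,x'\rangle)$ for a fixed $\Phi(t)=\sum_{k\ge0}a_kt^k\in C^\infty([-1,1])$. The coefficients are nonnegative and summable, and $a_k>0$ for $k\le\ell_\gamma+2$.

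Let $\psi_k(x)\in\mathbb R^{N_k}$ list an orthonormal basis of the spherical harmonics of degree $k$. Then
$$\mathscr K(x,x')=\sum_{k\ge0}\mu_k\langle\psi_k(x),\psi_k(x')\rangle .$$
For $k\le\ell_\gamma+2$ we have $N_k\asymp d^k$, $\mu_k\asymp d^{-k}$ and $\sup_{j\ge k}\mu_j\le Cd^{-k}$ (Lu et al., 2026, Proposition 2.1 and its proof). We write $\mathcal H$ for the reproducing kernel Hilbert space and $K=(\mathscr K(x_i,x_j))_{i,j}$ for the kernel matrix.

### 2.2 The source condition

**Assumption 3.** For fixed $s\ge0$ and $R>0$, the function $f_\star$ belongs to
$$\mathcal B_s=\Big\{\sum_{k:\mu_k>0}\langle\theta_k,\psi_k\rangle:\ \sum_k\mu_k^{-s}|\theta_k|^2\le R\Big\}.$$

### 2.3 Spectral algorithms

The estimator is $\hat f_\lambda=\mathscr K(\cdot,X)FY$, where $F=n^{-1}\varphi_\lambda(K/n)$ and $Y=(y_i)_{i\le n}$. We need only the following properties of the filter, for $0<z\le\Phi(1)$:
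$$\frac{c}{z+\lambda}\le\varphi_\lambda(z)\le\frac{C}{z+\lambda},\qquad 0\le z\big(1-z\varphi_\lambda(z)\big)\le C\lambda .$$
They hold for KRR, iterated ridge, gradient flow and gradient descent.

**Assumption 4.** $\lambda\asymp d^{-u}$ for a fixed $u\in(0,\infty]$. The value $u=\infty$ means $\lambda=0$ and $F=K^{-1}$.

The conditional risk is
$$\mathcal R_d(u;X)=\mathbb E\big[\|\hat f_\lambda-f_\star\|_{L^2}^2\mid X\big]=\operatorname{var}(\hat f_\lambda)+\operatorname{bias}^2(\hat f_\lambda).$$
Both terms are random through the design.

## 3 Main results

Define
$$V_d=d^{\ell_\gamma-\gamma}+d^{\gamma-\ell_\gamma-1},\qquad w_d=\begin{cases}V_d/n,&\gamma\ge1,\\ 1/n,&\gamma<1,\end{cases}\qquad \overline V_d=\frac{w_d}{n\lambda},$$
with $\overline V_d=\infty$ when $\lambda=0$. For every $u\ge\gamma$, the variance has order $V_d$ in probability (Lu et al., 2026, Theorem D.1). Our main theorem describes its upper tail.

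**Theorem 3.1.** *Suppose Assumptions 1, 2 and 4 hold with $u\in[\gamma,\infty]$, and fix $\varepsilon>0$.*

*(i) Uniformly over finite $t$ with $d^{\varepsilon}V_d\le t\le d^{-\varepsilon}\overline V_d$,*
$$\mathbb P\big(\operatorname{var}(\hat f_\lambda)>t\big)=\Big(\frac{w_d}{t}\Big)^{(1/2+o(1))d}.$$

*(ii) For some $c>0$ depending on $\varepsilon$,*
$$\mathbb P\big(\operatorname{var}(\hat f_\lambda)>d^{\varepsilon}\max\{V_d,\overline V_d\}\big)\le\exp(-d^{1+c}).$$

*If Assumption 3 holds with $s\ge1$, both statements also hold for $\mathcal R_d(u;X)$ in place of the variance.*

### 3.1 Two regimes inside the interpolation regime

Let
$$u_\star=\begin{cases}2\gamma,&\gamma\ge1,\\ \max\{\gamma,\,3\gamma-1\},&\gamma<1.\end{cases}$$
Then $w_d/V_d\asymp d^{\gamma-u_\star}$ and $\overline V_d/V_d\asymp d^{u-u_\star}$. Taking $t=d^bV_d$ in Theorem 3.1 gives the rate function.

**Corollary 3.2.** *For $u\ge\gamma$ and $b>0$,*
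$$\lim_{d\to\infty}\frac{-\log\mathbb P\big(\operatorname{var}(\hat f_\lambda)>d^{b}V_d\big)}{d\log d}=\begin{cases}(b+u_\star-\gamma)/2,& b<u-u_\star,\\ \infty,& b>u-u_\star.\end{cases}$$

The flat part of the learning curve therefore consists of two regimes.

- **Protected regime, $\gamma\le u\le u_\star$.** Every polynomial increase of the variance has probability at most $\exp(-d^{1+c})$.
- **Power-law regime, $u>u_\star$.** An increase by any polynomial factor below $d^{u-u_\star}$ is as likely, on the logarithmic scale, as it is for exact interpolation.

For $\gamma\ge1$ the mechanism is as follows. A typical observation contributes $V_d/n$ to the variance. A pair at distance $\delta$ occurs with probability about $\delta^d$, and it multiplies this contribution by $\delta^{-2}$ as long as $\delta^2\ge n\lambda$. One pair can thus outweigh all the other observations exactly when $1/(n\lambda)\gg n$.

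For $\gamma<1$ there is a cheaper mechanism. At an extra cost of only $e^{-O(d)}$, the displacement of the pair can point along the sample mean. The pair then disturbs the constant term of the fit, and its contribution becomes $1/(n\delta^2)$.

### 3.2 Prediction persistence in expectation

Let $\tilde\ell=\min\{\lfloor u\rfloor,\ell_\gamma\}$ and
$$\mathcal L_d(u)=d^{\gamma-\tilde\ell-1-2(\gamma-u)_+}+d^{\tilde\ell-\gamma}+d^{-(\tilde\ell+1)s}+d^{-2u+(2-s)_+\tilde\ell}.$$
For targets satisfying their nondegeneracy condition, Lu et al. (2026, Theorem 3.1) show that the KRR risk has order $\mathcal L_d(u)$ in probability.

**Theorem 3.3.** *Under Assumptions 1, 2 and 4, for every filter, every $s\ge0$ and every $u\in(0,\infty]$,*
$$\sup_{f_\star\in\mathcal B_s}\mathbb E\|\hat f_\lambda-f_\star\|_{L^2}^2\le C\mathcal L_d(u),$$
*where the expectation is over both the design and the noise.*

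A lower bound in probability implies a lower bound in expectation. Hence Theorem 3.3 is sharp for KRR at every $u$, and for all the filters of Lu et al. (2026) when $u\ge\gamma$.

Suppose now that $0<s\le\Gamma(\gamma)$. By their Theorem 3.2, $\mathcal L_d(u)$ equals the minimax rate up to constants from the optimal KRR exponent up to $u=\infty$. Every estimator on that part of the path, including kernel interpolation, is therefore minimax rate-optimal for expected risk.

Theorem 3.1 also locates the moment at which this stability ends.

**Corollary 3.4.** *Fix $\varepsilon>0$. Uniformly over $1\le q\le(1/2-\varepsilon)d$,*
$$\big(\mathbb E\operatorname{var}(\hat f_0)^q\big)^{1/q}=d^{o(1)}V_d.$$
*For $q\ge(d-1)/2$, this moment is infinite.*

### 3.3 The smallest eigenvalue and comparison with Gaussian features

The preceding results rest on the following estimate.

**Theorem 3.5.** *Under Assumptions 1 and 2, there is $\delta_0>0$ such that, for all $0<\delta\le\delta_0$,*
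$$(c\delta)^{d-1}\le\mathbb P\big(\lambda_{\min}(K)\le\delta^2\big)\le\big(C\delta\log(1/\delta)\big)^{d-d^{1-c}}.$$
*In particular, the probability is $\delta^{(1+o(1))d}$ whenever $d\to\infty$ and $\delta\to0$, at any relative speed.*

Learning curves are often computed by replacing the spherical harmonics with independent Gaussian features. In that model, the standard bound for the least singular value, applied to the block of degree $\ell_\gamma+2$, gives
$$\mathbb P(\lambda_{\min}(K)\le c)\le\exp(-cd^{\ell_\gamma+2}).$$
So the Gaussian model misses the deviations described here, even though it predicts the typical risk.

## 4 Conclusion

Regularization below $1/n$ does not change the order of the typical risk, but it controls the tail of the variance. For $\gamma\ge1$, the threshold for removing the power law is $\lambda\asymp n^{-2}$. Without any regularization the tail has index about $d/2$, which is light enough for prediction persistence to hold in expectation.

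Two points are left open. We locate the tail index of interpolation only between $(d-d^{1-c})/2$ and $(d-1)/2$. For $s<1$, our tail result covers the variance only, since the target need not be bounded.

---

Appendix A describes typical designs and their perturbations. Appendix B proves Theorem 3.5. Appendices C and D bound the variance from above and below and prove Theorem 3.1 and Corollary 3.4. Appendix E proves Theorem 3.3.

## A Notations and typical designs

Put $\ell=\lceil\gamma\rceil-1$, the largest integer strictly below $\gamma$, and $r=\ell_\gamma+2$. In all cases $V_d\asymp d^\ell/n+n/d^{\ell+1}$. The projections of a function $g$ onto degrees at most $k$ and above $k$ are $g_{\le k}$ and $g_{>k}$. For $k<r$,
$$\|g_{>k}\|_{L^2}^2\le Cd^{-k-1}\|g\|_{\mathcal H}^2.\tag{1}$$

**The kernel matrix.** Write $K=\Psi\Sigma\Psi^\top+T$. Here $\Psi$ evaluates the harmonics of degree at most $\ell$ at the design, and $\Sigma$ is the diagonal matrix of their eigenvalues. Each row of $\Psi$ has squared norm of order $d^\ell$. The remainder has entries $T_{ij}=\Phi_>(\langle x_i,x_j\rangle)$, and we put $\kappa=\Phi_>(1)$.

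For $\alpha\in\mathbb R^n$ let $g_\alpha=\sum_i\alpha_i\mathscr K(x_i,\cdot)$. Then $g_\alpha(X)=K\alpha$ and $\|g_\alpha\|_{\mathcal H}^2=\alpha^\top K\alpha$. The coefficient vector of $(g_\alpha)_{\le\ell}$ is $\beta=\Sigma\Psi^\top\alpha$.

Let $M=K+n\lambda I$. The variance equals $\sigma^2\operatorname{tr}(F^2K^{(2)})$, where $K^{(2)}$ is the $L^2$ Gram matrix of the functions $\mathscr K(x_i,\cdot)$. Since $cM^{-2}\preceq F^2\preceq CM^{-2}$,
$$\operatorname{var}(\hat f_\lambda)\asymp\sum_{i}\|g_{M^{-1}e_i}\|_{L^2}^2 .\tag{2}$$

**Feature maps.** The kernel features are Lipschitz:
$$\|\mathscr K(x,\cdot)-\mathscr K(x',\cdot)\|_{\mathcal H}^2\le\Phi'(1)|x-x'|^2.\tag{3}$$
For $1\le k\le r$ let $\phi_k(x)=N_k^{-1/2}|x|^k\psi_k(x/|x|)$, and let $Z_k$ be the matrix with columns $\phi_k(x_i)$. The map $\phi_k$ is a homogeneous polynomial on $\mathbb R^d$ with $|\phi_k(x)|=|x|^k$. By polarization, its first two derivatives have norm at most $C$ on $\{|x|\le2\}$. For $|x|=1$,
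$$|D\phi_k(x)v|^2=k^2\langle v,x\rangle^2+\frac{k(k+d-2)}{d-1}\,|v-\langle v,x\rangle x|^2\ge|v|^2.\tag{4}$$
Let $W$ be the span of $\phi_k$ at $n$ or fewer independent uniform points. By Schur's lemma, $\mathbb E\Pi_W$ is a multiple of the identity. Hence, for every fixed subspace $U$,
$$\mathbb E\|\Pi_W\Pi_U\|_F^2\le n\dim U/N_k.\tag{5}$$

**The kernel remainder.** We have
$$|\Phi_>(t)|\le C(|t|+d^{-1/2})^{\ell+1},\qquad|\Phi_>'(t)|\le C(|t|+d^{-1/2})^{\ell}.\tag{6}$$
Indeed, $\Phi_>(t)=\sum_{k>\ell}a_kt^k-p(t)$, where $p$ is the projection of the series onto polynomials of degree at most $\ell$ under the law of $\langle x_1,x_2\rangle$. The $L^2$ norm of $p$ is at most $Cd^{-(\ell+1)/2}$. The moments of $\sqrt d\langle x_1,x_2\rangle$ converge to Gaussian moments, so the same bound holds for the coefficients of $p$ in the basis $(\sqrt d\,t)^k$. This gives (6).

**Lemma A.1.** *The following bounds hold with probability tending to one.*

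*(a) $\Psi^\top\Psi/n=I+o(1)$, and $Z_k^\top Z_k=I+o(1)$ for $k=r-1,r$, in operator norm.*

*(b) The evaluation matrix of the harmonics of degree at most $\ell_\gamma$ has squared norm at most $Cn$. The part of $K$ of degree above $\ell_\gamma$ is $\kappa'(I+o(1))$ with $\kappa'\asymp1$. In particular, $cI\preceq T\preceq CI$.*

*(c) Suppose $\gamma>1$ is not an integer, and let $\tau=C\sqrt{\log d/d}$. Then $\|X\|^2\le Cn/d$, $\max_{i\ne j}|\langle x_i,x_j\rangle|\le\tau$, and*
$$\sup_{|v|=1}\sum_j\big(|\langle v,x_j\rangle|-\tau\big)_+^2\le C\log d,\qquad\|T-\kappa I\|^2\le(\log d)^C\,\frac{n}{d^{\ell+1}}.$$

*Proof.* Parts (a) and (b) are Proposition 3 and Lemma 11 of Ghorbani et al. (2021), together with Lemma G.1, Theorem G.3 and Lemma G.4 of Lu et al. (2026).

The first two bounds in (c) are standard. Any fixed $d$ rows of $X$ form a matrix of norm at most $C(1+t/\sqrt d)$ with probability at least $1-2e^{-t^2}$ (Vershynin, 2018, Theorem 4.6.1). By a union bound, all such submatrices have squared norm at most $C\log d$. So for every unit $v$, the $d$ largest values of $\langle v,x_j\rangle^2$ sum to at most $C\log d$, and the others are at most $\tau^2$. This proves the third bound.

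For the last bound we use decoupling, as in Mei et al. (2022). Let $X'$ be an independent design, and let $\widetilde T$ have rows $v_i=(\Phi_>(\langle x_i,x_j'\rangle))_j$. Averaging over random partitions of the sample gives $b:=\mathbb E\|T-\kappa I\|\le4\,\mathbb E\|\widetilde T\|$. For independent vectors in $\mathbb R^n$, Tropp (2016) gives
$$\mathbb E\Big\|\sum_iv_iv_i^\top\Big\|\le2\Big\|\sum_i\mathbb Ev_iv_i^\top\Big\|+C\log n\;\mathbb E\max_i|v_i|^2.$$
Given $X'$, we have $\mathbb Ev_iv_i^\top\preceq Cd^{-\ell-1}T(X')$. By (6), $\mathbb E\max_i|v_i|^2\le Cn(\log d/d)^{\ell+1}$. Therefore
$$b^2\le Cnd^{-\ell-1}\big(\kappa+b+(\log d)^{\ell+2}\big).$$
Solving for $b$ and applying Markov's inequality finishes the proof. ∎

Concentration on a product of spheres (Ledoux, 2001) states that every set $\mathcal T$ of designs with probability at least $1/2$ satisfies
$$\mathbb P\Big(\inf_{X^0\in\mathcal T}\|X-X^0\|_F>L\Big)\le2e^{-cdL^2}.\tag{7}$$
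Let $\mathcal T$ be a closed set of probability at least $1/2$ on which Lemma A.1 holds. Let $\mathcal E_L$ be the event that $\|X-X^0\|_F\le L$ for some $X^0\in\mathcal T$. On this event write $\xi_i=x_i-x_i^0$.

**Lemma A.2.** *The following hold on $\mathcal E_L$.*

*(a) $\|T\|\le C(1+L)^2$, and at most $CL^2$ eigenvalues of $T$, hence of $K$, are below $c$.*

*(b) If $L^2d^\ell\le cn$, then $cnI\preceq\Psi^\top\Psi\preceq CnI$, and every $g\in\mathcal H$ satisfies*
$$\|g\|_{L^2}^2\le\frac Cn\Big(|g(X)|^2+(1+\|T\|)\|g\|_{\mathcal H}^2\Big).\tag{8}$$

*(c) For every $\alpha\in\mathbb R^n$,*
$$|Z_r\alpha|\ge\tfrac12|\alpha|-C(1+L)\Big(\sum_i\alpha_i^2|\xi_i|^2\Big)^{1/2}.$$

*Proof.* (a) The operator $\alpha\mapsto(g_\alpha)_{>\ell}\in\mathcal H$ has Gram matrix $T$. By (3), it changes by at most $CL$ in Hilbert–Schmidt norm between $X^0$ and $X$. At $X^0$ its singular values lie between two positive constants. Both claims follow.

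(b) The matrix $\Psi$ changes by at most $CLd^{\ell/2}$, which proves the first claim. It follows that $\|g_{\le\ell}\|_{L^2}^2\le Cn^{-1}(|g(X)|^2+|g_{>\ell}(X)|^2)$. Now use $|g_{>\ell}(X)|^2\le\|T\|\,\|g\|_{\mathcal H}^2$ and (1).

(c) Take a unit vector $\theta$ and let $p=\langle\theta,\phi_r\rangle$. Each derivative $\partial_ap$ is harmonic and homogeneous, so $\partial_ap=\langle\theta_a,\phi_{r-1}\rangle$ with
$$\sum_a|\theta_a|^2=N_{r-1}\,\mathbb E|\nabla p(x_1)|^2=r(2r+d-2)N_{r-1}/N_r\le C.$$
Let $X^t$ have rows $x_i^t=x_i^0+t\xi_i$, for $0\le t\le1$. Then
$$\sum_i|\nabla p(x_i^t)|^2\le C\|Z_{r-1}(X^t)\|^2\le C(1+L)^2.$$
Integrating in $t$ and applying Cauchy–Schwarz bounds $\sum_i\alpha_i(p(x_i)-p(x_i^0))$ by the last term in (c). Take the supremum over $\theta$ and use $|Z_r(X^0)\alpha|\ge|\alpha|/2$. ∎

## B Proof of Theorem 3.5

Write $\phi=\phi_r$. We start with a weak estimate that holds for every subspace.

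**Lemma B.1.** *There is an integer $J\asymp d^{1/r}$ such that, for every fixed subspace $W$ of dimension at most $n+d$ and every $\delta>0$,*
$$\mathbb P\big(\operatorname{dist}(\phi(x_1),W)\le\delta\big)\le2\big(C\sqrt d\,\delta^{1/r}\big)^J.$$

*Proof.* Since $n+d\le Cd^{r-1}$, we can choose $J$ disjoint blocks of $b\asymp d^{1-1/r}$ coordinates with $\binom br>n+d$. Multilinear monomials are harmonic. So for each block $j$ there is a unit vector $\theta_j\perp W$ such that $p_j=\langle\theta_j,\phi\rangle$ depends only on that block.

Write $x_1=g/|g|$ with $g$ standard Gaussian. The variables $p_j(g)$ are independent, and $\mathbb Ep_j(g)^2=\mathbb E|g|^{2r}/N_r\ge1$. The inequality of Carbery and Wright (2001) therefore gives $\mathbb P(|p_j(g)|\le t)\le Ct^{1/r}$.

The event $|g|\le2\sqrt d$ is independent of $x_1$ and has probability at least $1/2$. Together with the event in the lemma, it implies $|p_j(g)|\le(2\sqrt d)^r\delta$ for all $j$. ∎

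For the span of the other sample points, the exponent improves to $d-o(d)$.

**Lemma B.2.** *Let $W=\operatorname{span}\{\phi(x_j):j\ge2\}$ and $m=\lceil d^{1-1/(2r)}\rceil$. For $0<\delta<1$,*
$$\mathbb P\big(\operatorname{dist}(\phi(x_1),W)\le\delta\big)\le C^d\delta^{\,d-Cm}.$$

*Proof.* Let $Q(x)=(I-\Pi_W)\phi(x)$. For $0<\eta\le1/4$, let $\mathcal D_\eta$ be the event that $|DQ(x_1)v|\le\eta|v|$ on some $m$-dimensional subspace of $\mathbb R^d$.

*Step 1: the transversal case.* We claim that
$$\mathbb P\big(|Q(x_1)|\le\delta,\ \mathcal D_\eta^c\big)\le C^d(\delta/\eta^2)^{d-m}.\tag{9}$$
Fix $x_2,\dots,x_n$. Let $S$ consist of the points $tx_1$ with $1/2\le t\le1$ and $x_1$ in this event. By homogeneity, each $x\in S$ satisfies $|Q(x)|\le\delta$, and $|DQ(x)v|\ge c\eta|v|$ on a subspace $U_x$ of dimension $d-m$.

Cover $S$ by at most $(3/h)^d$ balls of radius $h=c'\eta$ centered in $S$. The second derivative of $Q$ is bounded. So if $c'$ is small, then $|Q(x')-Q(x'')|\ge c\eta|x'-x''|/2$ whenever $x',x''$ lie in the ball around $x$ and $x'-x''\in U_x$. Within this ball, each translate of $U_x$ therefore meets $S$ in a set of diameter at most $C\delta/\eta$.

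Let $v_j$ be the volume of the $j$-dimensional unit ball. By Fubini's theorem,
$$\operatorname{vol}(S)\le(3/h)^d\,v_mh^m\,v_{d-m}(C\delta/\eta)^{d-m}.$$
Since $v_mv_{d-m}\le2^{d/2}v_d$, dividing by $v_d$ proves (9).

*Step 2: moderate degeneracy.* Let $Z$ have columns $\phi(x_j)$, $j\ge2$. Choose a linear map $v\mapsto\alpha(v)$ with $Z\alpha(v)=\Pi_WD\phi(x_1)v$. On $\mathcal D_\eta$,
$$|D\phi(x_1)v-Z\alpha(v)|\le\eta|v|\tag{10}$$
on an $m$-dimensional subspace. Thus on $\mathcal D_{1/4}$ the matrix $[Z,\ D\phi(x_1)]$ has norm at most $1/4$ on an $m$-dimensional subspace.

Condition on $x_1$. By Lemma A.1(a), (4), (5) and $nd/N_r\to0$, the least singular value of this matrix is at least $1/2$ with probability at least $1/2$. On $\mathcal D_{1/4}$, the matrix is at Frobenius distance at least $\sqrt m/4$ from every such matrix. Since $\phi$ is Lipschitz, (7) applied to $x_2,\dots,x_n$ gives
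$$\mathbb P(\mathcal D_{1/4})\le2e^{-c_1dm}.\tag{11}$$

*Step 3: extreme degeneracy.* By (4) and (10), $|Z\alpha(v)|\ge|v|/2$. So the vectors $\alpha(v)$ form an $m$-dimensional space, on which
$$\operatorname{dist}\big(Z\alpha,\operatorname{range}D\phi(x_1)\big)\le2\eta|Z\alpha|\le2\eta|\alpha|_1.$$
Take a basis matrix of this space, and let $I$ index the rows of an $m\times m$ minor of largest absolute value. By Cramer's rule, the space has a basis that restricts to the standard basis on $I$ and has all entries in $[-1,1]$.

Consequently each $\phi(x_j)$ with $j\in I$ lies within $2n\eta$ of
$$\operatorname{range}D\phi(x_1)+\operatorname{span}\{\phi(x_i):i\ge2,\ i\notin I\}.$$
For a fixed $I$, these $m$ events are independent given the remaining points. Lemma B.1 and a union bound over $I$ give, for $\eta\le d^{-C}$,
$$\mathbb P(\mathcal D_\eta)\le(2n)^m\big(C\sqrt d\,(2n\eta)^{1/r}\big)^{Jm}\le\eta^{Jm/(2r)}.\tag{12}$$

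*Step 4: conclusion.* If $\log(1/\delta)\le c_1m$, take $\eta=1/4$ and combine (9) with (11).

Otherwise take $\eta=\delta^{2rd/(Jm)}$. Then $\log(1/\eta)\ge cd/J\gg\log d$, so (12) gives $\mathbb P(\mathcal D_\eta)\le\delta^d$. The exponent of $\delta$ in (9) is $(1-4rd/(Jm))(d-m)$. This is at least $d-Cm$, because $d^2/(Jm)\asymp m$. ∎

*Proof of Theorem 3.5.* By (3), $\lambda_{\min}(K)\le C|x_1-x_2|^2$. The measure of a spherical cap then gives the lower bound.

For the upper bound, note that $K\succeq\mu_rN_rZ_r^\top Z_r\succeq cZ_r^\top Z_r$. If $\lambda_{\min}(K)\le\delta^2$, then $|Z_r\alpha|\le C\delta\le1/4$ for some unit vector $\alpha$.

Choose $L^2=C\log(1/\delta)\ge1$ so that $\mathbb P(\mathcal E_L^c)\le\delta^d$. On $\mathcal E_L$, Lemma A.2(c) forces $|\alpha|_\infty\ge cL^{-2}$. Hence some $\phi(x_i)$ lies within $CL^2\delta$ of the span of the others. By Lemma B.2,
$$\mathbb P\big(\lambda_{\min}(K)\le\delta^2\big)\le\delta^d+nC^d\big(C\delta\log(1/\delta)\big)^{d-Cm}.$$
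This proves the theorem after adjusting the constants. ∎

## C Upper bound for the variance

**Proposition C.1.** *There is $c_0>0$ such that the following holds whenever $(\log d)^2\le L\le d^{c_0}$. With probability at least $1-Ce^{-cdL^2}$, the event $\mathcal E_L$ occurs and*
$$\operatorname{var}(\hat f_\lambda)\le L^C\Big(V_d+\frac{w_d}{\Lambda}\Big),\qquad\Lambda=\lambda_{\min}(K)+n\lambda.$$

*Proof.* We work on $\mathcal E_L$, and $\lesssim$ hides factors $L^C$. The constant $c_0$ is small enough for Lemma A.2(b) and the smallness conditions below to hold.

Every eigenvalue of $KM^{-2}$ is at most $1/\Lambda$. By Lemma A.2(a), all but $CL^2$ of them are at most $C$. Hence
$$\text{the }j\text{ largest eigenvalues of }KM^{-2}\text{ sum to}\ \lesssim j+1/\Lambda.\tag{13}$$
By (1), the degrees above $\ell$ contribute $\lesssim d^{-\ell-1}(n+1/\Lambda)$ to (2), which is within the claimed bound. It remains to sum $|\beta|^2$ over $\alpha=M^{-1}e_i$, where $\beta=\Sigma\Psi^\top\alpha$.

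**Case I: $\gamma<1$, or $\gamma$ is an integer.** Here $w_d\asymp1/n$. From $\Psi\beta=K\alpha-T\alpha$, the sum is at most
$$Cn^{-2}\big(\|\Psi^\top KM^{-1}\|_F^2+\|\Psi^\top TM^{-1}\|_F^2\big).$$
The first squared norm is at most $\|\Psi\|_F^2\le Cnd^\ell$. For the second, $\Psi^\top T^{1/2}$ has rank at most $Cd^\ell$ and squared norm $\lesssim n$, and $M^{-1}TM^{-1}\preceq KM^{-2}$. So (13) shows that it is $\lesssim n(d^\ell+1/\Lambda)$. This proves the claim in Case I.

**Case II: $\gamma>1$ is not an integer.** Now $\ell\ge1$ and $r=\ell+2\ge3$. The previous argument gives $1/n$ in place of $w_d=V_d/n$. To gain the factor $V_d$, we show that the ill-conditioning is confined to a few points.

*Step 1: an exceptional set.* Put $\theta=L^{-3}$ and $m_0=\lceil L^8\rceil$. Start with $B=\{i:|\xi_i|>\theta\}$, which has at most $m_0$ elements. As long as some $x_j$ with $j\notin B$ has projection longer than $\theta$ on $\operatorname{span}\{x_i:i\in B\}$, add $j$ to $B$.

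Suppose this process runs for $m_0$ steps. Then there is a sequence of at most $2m_0$ distinct sample points in which each of the last $m_0$ has projection longer than $\theta$ on the span of its predecessors. For a fixed sequence, each such event has conditional probability at most $e^{-c\theta^2d}$. So the total probability is at most
$$(n+1)^{2m_0}e^{-cm_0\theta^2d}\le e^{-c'dL^2}.$$
We discard this event, so that $|B|\le2m_0$. Let $G=B^c$, let $U$ be the span of the points in $B$, and write $\Pi=\Pi_U$.

By Lemma A.1(c), every unit vector $v$ satisfies
$$|\langle v,x_j\rangle|\le\tau+\omega_j(v),\qquad\sum_j\omega_j(v)^2\le CL^2,\tag{14}$$
for some $\omega_j(v)\ge0$. The same holds for the points $x_j^0$. Apply (14) to an orthonormal basis of $U$, and recall that $|\Pi x_j|\le\theta$ on $G$. For $j\in G$ this gives
$$|\Pi x_j|\le\tau\sqrt{2m_0}+\omega_j,\qquad0\le\omega_j\le\theta,\qquad\sum_j\omega_j^2\le CL^{10}.\tag{15}$$
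Since $\theta^4L^{10}\to0$, it follows that
$$\sum_{j\in G}|\Pi x_j|^{2r}=o(1),\qquad\sup_{k>\ell}\sum_{j\in G}|\Pi x_j|^{2k}\lesssim1.\tag{16}$$

*Step 2: separating $B$ from $G$.* Split $\alpha=\alpha_B+\alpha_G$, and normalize $\|g_\alpha\|_{\mathcal H}=1$. We claim that
$$|\alpha_G|\le C,\qquad\|g_{\alpha_B}\|_{\mathcal H}\lesssim1.\tag{17}$$
Let $S_k(\alpha)=\sum_i\alpha_ix_i^{\otimes k}$, so that $\|g_\alpha\|_{\mathcal H}^2=\sum_ka_k|S_k(\alpha)|^2$.

The kernel $\langle x,x'\rangle^r$ has degree-$r$ eigenvalue $r!/\prod_{j<r}(d+2j)\asymp d^{-r}$. Together with Lemma A.2(c) and $|\xi_j|\le\theta$ on $G$, this gives
$$|S_r(\alpha_G)|\ge c|Z_r\alpha_G|\ge c|\alpha_G|.$$
Since $S_r(\alpha_B)\in U^{\otimes r}$, Cauchy–Schwarz and (16) yield
$$|S_r(\alpha)|\ge|(I-\Pi^{\otimes r})S_r(\alpha_G)|\ge(c-o(1))|\alpha_G|.$$
As $a_r>0$, the first bound in (17) follows.

For $k>\ell$, the identity $S_k(\alpha_B)=\Pi^{\otimes k}S_k(\alpha)-\Pi^{\otimes k}S_k(\alpha_G)$ and (16) give $\sum_{k>\ell}a_k|S_k(\alpha_B)|^2\lesssim1$. For $k\le\ell$, the tensor $S_k(\alpha_B)$ is a partial trace of $S_{k+2}(\alpha_B)$ over $U$. Hence $|S_k(\alpha_B)|\le\sqrt{2m_0}\,|S_{k+2}(\alpha_B)|$. Since $a_{\ell+1},a_{\ell+2}>0$, iterating proves the second bound in (17).

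*Step 3: the action of $T$.* Call $z\in\mathbb R^G$ *admissible* if $z=z'+z''$ with $|z'|^2\lesssim n/d^{\ell+1}$ and $|z''|_1\lesssim1$. The bounds on the norm and on the rows of $\Psi$ then give
$$|\Psi_G^\top z|^2\lesssim n^2/d^{\ell+1}+d^\ell\asymp nV_d.\tag{18}$$
We show that the following vector is admissible:
$$z=(T\alpha)_G-\kappa\alpha_G=(T_{GG}-\kappa I)\alpha_G+T_{GB}\alpha_B.$$

For the first term, let
$$\Delta_{ij}=\langle x_i,x_j\rangle-\langle x_i^0,x_j^0\rangle=\langle\xi_i,x_j\rangle+\langle x_i^0,\xi_j\rangle.$$
Then $\|\Delta\|_F^2\lesssim n/d$. By (14), $|\Delta_{ij}|\le4\tau+\omega_{ij}$ with $\sum_{i,j}\omega_{ij}^2\lesssim1$. Apply the derivative bound in (6), treating the cases $\omega_{ij}\le\tau$ and $\omega_{ij}>\tau$ separately. Since $\ell\ge1$, we obtain
$$|T_{ij}-T_{ij}(X^0)|\lesssim d^{-\ell/2}|\Delta_{ij}|+\omega_{ij}^2.$$
By Lemma A.1(c), $T-\kappa I$ is therefore the sum of a matrix of squared norm $\lesssim n/d^{\ell+1}$ and a matrix whose entries have absolute sum $\lesssim1$. Since $|\alpha_G|\le C$, the first term is admissible.

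The second term lists the values of $(g_{\alpha_B})_{>\ell}$ on $G$. This function equals $h-h_{\le\ell}$, where
$$h(x)=\sum_{k>\ell}a_k\langle S_k(\alpha_B),x^{\otimes k}\rangle.$$
By (17), $|h(x)|\lesssim|\Pi x|^{\ell+1}$. By (15), $|h(x_j)|\lesssim d^{-(\ell+1)/2}+\omega_j^2$ on $G$. Also $|h_{\le\ell}(X)|^2\le Cn\|h\|_{L^2}^2\lesssim n/d^{\ell+1}$. So the second term is admissible too.

*Step 4: the low-degree coefficients.* We have
$$(K\alpha)_G=\Psi_G\beta+\kappa\alpha_G+z,\qquad\Psi_G^\top\alpha_G=\Sigma^{-1}\beta-\Psi_B^\top\alpha_B.$$
Hence
$$(\Psi_G^\top\Psi_G+\kappa\Sigma^{-1})\beta=\Psi_G^\top(K\alpha)_G-\Psi_G^\top z+\kappa\Psi_B^\top\alpha_B.$$
The matrix on the left is at least $cnI$, because $|B|d^\ell=o(n)$. Moreover, $|\Psi_B^\top\alpha_B|^2\le Cd^\ell\|g_{\alpha_B}\|_{\mathcal H}^2\lesssim d^\ell$. Using (18) and undoing the normalization, we find for every $\alpha$ that
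$$|\beta|^2\lesssim n^{-2}|\Psi_G^\top(K\alpha)_G|^2+w_d\,\alpha^\top K\alpha.$$
Summing over $\alpha=M^{-1}e_i$ and using (13) gives $\lesssim d^\ell/n+w_d(n+1/\Lambda)$. Since $nw_d=V_d$, the proof is complete. ∎

## D Lower bound and proof of Theorem 3.1

**Proposition D.1.** *Fix $\varepsilon>0$. For every $\delta>0$ with $n\lambda\le\delta^2\le d^{-\varepsilon}w_d/V_d$,*
$$\mathbb P\big(\operatorname{var}(\hat f_\lambda)\ge cw_d/\delta^2\big)\ge(c\delta)^{d-1}.$$

*Proof.* Let $h=|x_1-x_2|$. The event $\delta\le h\le2\delta$ has probability at least $(c\delta)^{d-1}$, and we work on it. Note that $h=o(1)$.

Put $\alpha=M^{-1}e_1$ and $g=g_\alpha$. By (2), it suffices to bound $\|g\|_{L^2}^2$ from below. Cauchy–Schwarz and (3) give
$$1\le\alpha_1\,(e_1-e_2)^\top M(e_1-e_2)\le C\alpha_1h^2.$$
So $A:=h\alpha_1\ge c/\delta$, and it remains to show that $\|g\|_{L^2}^2\ge cw_dA^2$.

Let $k=\ell_\gamma$, and write $\alpha=\alpha_1(e_1-e_2)+\alpha'$. Let $X'=(x_2,\dots,x_n)$, and let $T'$ be the part of its kernel matrix of degree above $k$. Let $z=(g_{e_1-e_2})_{>k}(X')$, which satisfies $|z_2|\le Ch^2$ by (3). Rows $2,\dots,n$ of $M\alpha=e_1$ read
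$$g_{\le k}(X')+(T'+n\lambda I)\alpha'+\alpha_1(z-n\lambda e_2)=0.\tag{19}$$

**Case $\gamma\ge1$.** Here $k\ge1$ and $nh^2\le4$. Given $x_1$ and $x_2$, the following three statements hold together with probability at least $1/2$.

- Lemma A.1(b) holds for $X'$. By rotation invariance, the conditioning does not affect its probability.
- $|z|^2\le Ch^2(nd^{-k-1}+h^2)$. This follows from (1), (3) and Markov's inequality.
- $\operatorname{dist}\big(\phi_{k+1}(x_1),\operatorname{span}\{\phi_{k+1}(x_j):j\ge2\}\big)\ge ch$. Indeed, by (4) the unit vectors $\phi_{k+1}(x_1)$ and $\phi_{k+1}(x_2)$ make an angle of order $h$. By (5), their plane is nearly orthogonal to the span of the others.

The third statement bounds the degree-$(k+1)$ part of $g$ from below:
$$\|g\|_{L^2}^2\ge c\mu_{k+1}^2N_{k+1}A^2\ge cd^{-k-1}A^2.$$
With this bound, (19) gives $|\alpha'|^2\le Cn\|g\|_{L^2}^2+Ch^2A^2$.

The degree-$k$ coefficient vector of $g$ is
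$$\mu_k\Big(\alpha_1\big(\psi_k(x_1)-\psi_k(x_2)\big)+\sum_{j\ge2}\alpha_j'\psi_k(x_j)\Big).$$
Since $|\psi_k(x_1)-\psi_k(x_2)|^2\ge ch^2d^k$, we obtain
$$cd^kA^2\le d^{2k}\|g\|_{L^2}^2+n|\alpha'|^2\le Cn^2\|g\|_{L^2}^2+CA^2.$$
The last term is absorbed on the left. Combining the two lower bounds gives
$$\|g\|_{L^2}^2\ge c\,(d^k/n^2+d^{-k-1})A^2\asymp w_dA^2.$$

**Case $\gamma<1$.** Here $k=0$. Condition on a design $X'$ with $T'=\kappa I+o(1)$ and $X'X'^\top=I+o(1)$, as provided by Lemma A.1. The vector $\bar x=n^{-1/2}\sum_{j\ge3}x_j$ then satisfies $|\bar x|=1+o(1)$ and $\langle\bar x,x_2\rangle=o(1)$.

We require in addition that $\langle x_1-x_2,\bar x\rangle\ge h/2$. The tangent direction from $x_2$ to $x_1$ is uniform and independent of $h$, so this costs only a factor $c^d$.

By the mean value theorem, $z_j=(a_1+o(1))\langle x_1-x_2,x_j\rangle$ uniformly over $j\ge3$. Hence
$$|z|\le Ch,\qquad n^{-1/2}\mathbf 1^\top z\ge(a_1/2-o(1))h.$$
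The constant term of $g$ is $\beta=\mu_0\mathbf 1^\top\alpha'$. Equation (19) gives $|\alpha'|\le C(\sqrt n|\beta|+A)$. Taking the inner product of (19) with $n^{-1/2}\mathbf 1$ then yields
$$(a_1/2-o(1))A\le C\sqrt n\,|\beta|.$$
Thus $\|g\|_{L^2}^2\ge\beta^2\ge cA^2/n=cw_dA^2$. ∎

*Proof of Theorem 3.1.* The lower bound in (i) is Proposition D.1 with $\delta^2=cw_d/(2t)$.

For the upper bound, first suppose $t\le\exp((\log d)^2)$. Apply Proposition C.1 with $L=(\log d)^2$. Its failure probability is negligible compared with $(w_d/t)^{d/2}$. On its event, $\operatorname{var}(\hat f_\lambda)>t\ge d^\varepsilon V_d$ forces
$$\lambda_{\min}(K)\le2L^Cw_d/t=(w_d/t)^{1-o(1)}.$$
Theorem 3.5 gives the claim.

For larger $t$, use $FKF\preceq K^{-1}$, which gives $\operatorname{var}(\hat f_\lambda)\le Cn/\lambda_{\min}(K)$ for every design. In this range $Cn/t=(w_d/t)^{1-o(1)}$, so Theorem 3.5 applies again.

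Part (ii) follows from Proposition C.1, with $L$ a small power of $d$, and from $\Lambda\ge n\lambda$.

Finally, let $s\ge1$, so that $\|f_\star\|_{\mathcal H}\le C$. Let $T_X$ be the empirical covariance operator on $\mathcal H$. The bias function is $g=(I-T_X\varphi_\lambda(T_X))f_\star$. The filter conditions give $\|g\|_{\mathcal H}\le C$ and $|g(X)|^2\le Cn\lambda\le C$. So the squared bias is always at most $C$. On $\mathcal E_L$, (8) bounds it by $CL^2/n\le CL^2V_d$. Adding it to the variance changes none of the arguments above. ∎

*Proof of Corollary 3.4.* Fix $\varepsilon'>0$ and put $t_0=d^{\varepsilon'}V_d\ge w_d$. For $t\ge t_0$, Theorem 3.1 gives $\mathbb P(\operatorname{var}(\hat f_0)>t)\le(t_0/t)^{(1-\varepsilon)d/2}$. Integration yields
$$\mathbb E\operatorname{var}(\hat f_0)^q\le(1+1/\varepsilon)\,t_0^q.$$
The matching lower bound follows from the typical order of the variance. Letting $\delta\to0$ at fixed $d$ in Proposition D.1 shows that the moments of order $q\ge(d-1)/2$ diverge. ∎

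## E Proof of Theorem 3.3

Let $\mathcal G$ be the event that $cI\preceq T\preceq CI$ and $\Psi^\top\Psi\succeq cnI$. Lemma A.2 with a small constant $L$ gives $\mathbb P(\mathcal G^c)\le2e^{-cd}$.

**The exceptional event.** Since $FKF\preceq K^{-1}$,
$$\mathcal R_d(u;X)\le2\|f_\star\|_{L^2}^2+C\,\frac{|f_\star(X)|^2+n\sigma^2}{\lambda_{\min}(K)}.$$
The variable $\mathbf 1_{\mathcal G^c}/\lambda_{\min}(K)$ is invariant under a common rotation of the design. It is therefore independent of each single point $x_i$. Theorem 3.5 gives $\mathbb E\lambda_{\min}(K)^{-2}\le C$. By Cauchy–Schwarz,
$$\mathbb E\big[\mathcal R_d(u;X)\mathbf 1_{\mathcal G^c}\big]\le Cn\,\mathbb P(\mathcal G^c)^{1/2}\le e^{-cd},$$
uniformly over $\mathcal B_s$. This step uses only the $L^2$ norm of $f_\star$.

**The variance on $\mathcal G$.** On this event (8) holds and $K\succeq cI$. Hence
$$\|g_\alpha\|_{L^2}^2\le C|K\alpha|^2/n.\tag{20}$$
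So the linear map $\mathcal A:y\mapsto g_{Fy}\in L^2$ has squared norm at most $C/n$. Also $\|F\|\le C/(1+n\lambda)$.

Let $a=\min\{\lfloor u\rfloor,\ell\}$. The part of $\mathcal A$ of degree at most $a$ has rank at most $Cd^a$. The remaining part has squared Hilbert–Schmidt norm at most $\|F\|^2\,n\sum_{k>a}\mu_k^2N_k$. Therefore
$$\operatorname{var}(\hat f_\lambda)\le C\Big(\frac{d^a}{n}+\frac{n}{d^{a+1}(1+n\lambda)^2}\Big).$$

**The bias on $\mathcal G$.** Let $\theta$ be the coefficient vector of $(f_\star)_{\le a}$, padded with zeros up to degree $\ell$. Put
$$\alpha=\Psi(\Psi^\top\Psi)^{-1}\Sigma^{-1}\theta,\qquad Q=|\Sigma^{-1}\theta|^2\le Cd^{(2-s)_+a}.$$
Then $|\alpha|^2\le CQ/n$ and $(g_\alpha)_{\le\ell}=(f_\star)_{\le a}$. With $h=f_\star-g_\alpha=(f_\star)_{>a}-(g_\alpha)_{>\ell}$, the bias function is
$$f_\star-\mathcal Af_\star(X)=g_{(I-FK)\alpha}+h-\mathcal Ah(X).$$
Since $\|K(I-FK)\|\le Cn\lambda$, (20) bounds the squared norm of the first term by $C\lambda^2Q$.

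The other two terms contribute at most $C(\|h\|_{L^2}^2+|h(X)|^2/n)$. The function $(g_\alpha)_{>\ell}$ accounts for at most $C|\alpha|^2/n\le CQ/n^2\le Cd^a/n$ of this quantity. The function $(f_\star)_{>a}$ accounts, in expectation, for at most $Cd^{-(a+1)s}$.

Adding the bounds gives
$$\mathbb E\,\mathcal R_d(u;X)\le C\Big(\frac{d^a}{n}+\frac{n}{d^{a+1}(1+n\lambda)^2}+d^{-(a+1)s}+\lambda^2d^{(2-s)_+a}\Big).$$
If $a=\tilde\ell$, the right side is of order $\mathcal L_d(u)$. Otherwise $\gamma$ is an integer and $u\ge\gamma$, and both expressions are of constant order. ∎
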